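# BURN-IN OF THE GIBBS SAMPLER FOR VARIANCE COMPONENT MODELS FROM DISTANT STARTING POINTS

Claude

*Autonomous unpublished manuscript*

This paper determines the burn-in of the standard Gibbs sampler for the one-way variance component model when all location parameters start at one value, at distance $M$ from the mean of the data. The number $K$ of groups tends to infinity, and $M$ is at most a power of $K$. The group size $J\ge2$, the conjugate priors and the data summaries are fixed, with a positive moment estimate of the between-group variance. If $M=o(\sqrt K)$, there is a cutoff at an explicit time of order $(1+M)\sqrt K$. If $M/\sqrt K$ has a positive finite limit, the burn-in is of order $K$ and there is no cutoff. If $M/\sqrt K\to\infty$, there is a cutoff when the prior on the between-group variance has shape at least 1, and a Mittag-Leffler profile otherwise. For $M\ge K^{3/2}$, interchanging two of the updates reduces the burn-in to $O(\log K)$.

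*Key words and phrases.* Gibbs sampler, variance component model, burn-in, cutoff, Mittag-Leffler distribution, scan order.

## 1. Introduction.

The one-way variance component model has been a test case for the Gibbs sampler since Gelfand and Smith [7]. It has $K$ group means $\theta_i$, scattered about $\mu$ with variance $\sigma_\theta^2$, and $J$ observations per group, with error variance $\sigma_e^2$. Rosenthal [16] showed that, for large $K$ and $J$, the sampler needs of order $1+\log K/\log J$ iterations. The chain is assumed to start in a set $R_*$ on which the $\theta_i$ are spread out and their average is within 10 of the mean of the data.

A user with no better idea will set $\mu$ and all the $\theta_i$ equal to a single guess. This state is not in $R_*$, and the guess may be poor. How does the burn-in depend on the error $M$ of the guess? In [16] such states appear only in a technical lemma (Lemma 7), which for fixed $J$ allows them of order $M^2(K\log M+K^6)$ iterations.

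Later work has gone in other directions. Geometric ergodicity, and numerical bounds for fixed $K$, are obtained in [10] and [11]. As $K\to\infty$, bounded mixing times are proved in [17] for known $\sigma_e^2$ and a well-chosen start, and in [2] for general hierarchical models and warm starts. A blocked sampler with rapidly growing $J$ is treated in [14]. Slow returns from distant states under heavy-tailed errors are studied in [13], and the tendency of $\sigma_\theta^2$ to stick near zero is familiar from [8]. We know of no sharp result on the burn-in from a distant start.

This paper gives one (Theorem 1). We fix $J\ge 2$, the priors, and data summaries with a positive moment estimate of $\sigma_\theta^2$, and let $M$ be at most polynomial in $K$. There are three regimes, according as $M$ is much smaller than, comparable to, or much larger than $\sqrt K$. In each we find the limit of the variation distance, with all constants. In the last regime, with $L=\log(M/\sqrt K)$, the burn-in is of order

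$$KL\quad(a_1>1),\qquad KL/\log L\quad(a_1=1),\qquad KL^{a_1}\quad(a_1<1),$$

where $a_1$ is the shape parameter of the prior on $\sigma_\theta^2$. For $a_1<1$, which includes the usual vague priors, it remains random in the limit.

The reason is that the sampler explains a bad guess by inflating $\sigma_e^2$ to about $M^2$, after which it hardly sees the data. If $M\gg\sqrt K$, then $\sigma_\theta^2$ follows a random affine recursion whose invariant law is its *prior*. The location parameters drift back at a relative speed proportional to $\sigma_\theta^2$. The burn-in is thus the time at which a running sum of prior draws reaches a given level, and $a_1=1$ is where the prior mean becomes infinite.

Under the same assumptions, the long delay depends on the order of the updates (Theorem 2). If $\theta$ is updated before $\mu$, then $O(\log K)$ iterations suffice when $M\ge K^{3/2}$. Polynomial effects of scan order are known for specially constructed targets [9]. Here the model is standard, and the two scans have the same spectral radius.

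Several of our tools come from elsewhere. The diffusive motion of a variance parameter under a centered Gibbs sampler was identified in [1], and scaling limits for a transient phase were used in [4]. The heavy-tail phenomenon is the one found for random walks in random environments in [12]. Near the mode we use the dynamical system of [16] and the one-shot coupling of [15]. The main new step is an approximate solution of the sampler's recursion that remains valid throughout the burn-in (Lemma 3).

Section 2 describes the sampler and Section 3 states the results. Section 4 contains the main lemma. Theorems 1 and 2 are proved in Sections 5 and 6, and an Appendix treats a functional of Brownian motion.

## 2. The Gibbs sampler.

The model is $Y_{ij}\sim N(\theta_i,\sigma_e^2)$ and $\theta_i\sim N(\mu,\sigma_\theta^2)$, for $i\le K$ and $j\le J$, with independent priors

$$\sigma_\theta^2\sim \mathrm{IG}(a_1,b_1),\qquad \sigma_e^2\sim \mathrm{IG}(a_2,b_2),\qquad \mu\sim N(\mu_0,\sigma_0^2).$$

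Here $\mathrm{IG}(a,b)$ is the law of $b/\Gamma_a$, where $\Gamma_a$ is a standard gamma variable of shape $a$. We abbreviate $a=a_1$ and $b=b_1$, and write $\pi$ for the posterior.

We translate so that the grand mean of the data is 0. On $\mathbb R^K$ we use $\langle z,z'\rangle=K^{-1}\sum_i z_iz_i'$ and its norm, and we identify scalars with constant vectors. Let $y$ be the vector of group means, and set

$$v_1=\frac1{KJ}\sum_{i,j}(Y_{ij}-y_i)^2,\qquad v_2=\|y\|^2,\qquad v=v_1+v_2.$$

Write the state after $k$ iterations as $x^{(k)}=(r_k,s_k,\mu^{(k)},\theta^{(k)})$, with $r=\sigma_\theta^2$ and $s=\sigma_e^2$. Let $\bar\theta_k$ be the average of the entries of $\theta^{(k)}$, and put

$$R_k=\|\theta^{(k)}-\mu^{(k)}\|^2,\qquad S_k=v_1+\|\theta^{(k)}-y\|^2,$$

$$\lambda_k=\frac{Jr_k}{Jr_k+s_k},\qquad \kappa_k=\frac{r_k}{r_k+K\sigma_0^2}.$$

Iteration $k$ of the sampler of [16] consists of the updates

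$$r_k=\frac{R_{k-1}+2b/K}{g_k},\qquad s_k=\frac{S_{k-1}+2b_2/(KJ)}{g_k'},\tag{1}$$

$$\mu\leftarrow(1-\kappa_k)\bar\theta+\kappa_k\mu_0+\sqrt{(1-\kappa_k)r_k/K}\,N_k,\tag{2}$$

$$\theta\leftarrow\lambda_ky+(1-\lambda_k)\mu+\sqrt{(1-\lambda_k)r_k}\,Z_k,\tag{3}$$

each using the latest values. The noise variables are independent, with $g_k\sim 2\Gamma_{a+K/2}/K$, $g_k'\sim2\Gamma_{a_2+KJ/2}/(KJ)$, $N_k\sim N(0,1)$ and $Z_k\sim N(0,I_K)$. We call the order (1), (2), (3) the *standard scan*, and the order (1), (3), (2) the *swapped scan*.

## 3. Main results.

Throughout, $K\to\infty$, while $J\ge2$, $v_1$, $v_2$ and the priors are fixed, and

$$0<v_1<(J-1)v_2.\tag{4}$$

Thus the moment estimate $r_*=v_2-v_1/(J-1)$ of $\sigma_\theta^2$ is positive. Fix $D\ge2$, and call a starting state *admissible* if $|\mu^{(0)}|$ and all the $|\theta_i^{(0)}|$ are at most $K^D$.

Let $0\le M=M_K\le K^D$. The *cold start* has $\mu^{(0)}=\theta_1^{(0)}=\dots=\theta_K^{(0)}=\pm M$. Let $d_K(k)$ be the variation distance $\|\mathcal L(x^{(\lfloor k\rfloor)})-\pi\|_{\rm var}$ from the cold start. Let $\bar d_K(k)$ be the supremum of this distance over all admissible starts with $|\bar\theta_0|\le M$. We say that $d_K$ has a *cutoff at* $T_K$ if $d_K(tT_K)$ tends to 1 for $0<t<1$ and to 0 for $t>1$.

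To state the result, set $V_M(u)=v+M^2e^{-2u}$ and

$$E_M(u)=\exp\int_0^u\Big(J-1-\frac{Jv_1}{V_M}\Big),\qquad I(M)=\frac1{2\sqrt J}\int_0^\infty\frac{V_M(u)}{E_M(u)}\Big(\int_0^u\frac{V_M}{E_M^2}\Big)^{-1/2}du.$$

For $x>0$ and a standard Brownian motion $W$, let $\zeta_x$ be the time at which $X$ reaches 0 in the system

$$\begin{aligned}dX&=-2\rho\,(J+X/\sigma_0^2)\,dt,&X_0&=x,\\ d\rho&=\big[2b-2(a-1)\rho+J(J-1)\rho^2/X\big]dt+2\rho\,dW,&\rho_0&=0.\end{aligned}\tag{5}$$

**THEOREM 1.** *Under the assumptions above, the standard scan behaves as follows.*

(a) *If $M/\sqrt K\to0$, then $d_K$ has a cutoff at $I(M)\sqrt{K/b}$. Here*

$$I(0)=\frac{\pi(v_1+v_2)}{\sqrt{8J((J-1)v_2-v_1)}},\qquad I(M)\sim\frac{M}{2\sqrt2\,J}\,\mathrm{Beta}\Big(\frac{J+1}{2J},\frac12\Big)\quad\text{as }M\to\infty.$$

*If also $M\to\infty$, then $\bar d_K$ has the same cutoff.*

(b) *If $M^2/K\to x\in(0,\infty)$, then $d_K(tK)\to\mathrm{Prob}(\zeta_x>t)$ at every continuity point $t>0$ of the limit. The limit lies strictly between 0 and 1, so there is no cutoff. Also $\lim_{t\to\infty}\limsup_K\bar d_K(tK)=0$.*

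(c) *Suppose $L=\log(M/\sqrt K)\to\infty$, and put*

$$T_K=\begin{cases}K\,(a-1)\,\sigma_0^2L/b,&a>1,\\[2pt] K\,\sigma_0^2L/(b\log L),&a=1,\\[2pt] K\,\dfrac{\Gamma(a)^2}{2\Gamma(1-a)}\Big(\dfrac{2\sigma_0^2L}{b}\Big)^{a},&a<1.\end{cases}$$

*If $a\ge1$, then $d_K$ and $\bar d_K$ have a cutoff at $T_K$. If $a<1$, then for every $t>0$ both $d_K(tT_K)$ and $\bar d_K(tT_K)$ tend to $\mathrm{Prob}(\mathcal S^{-a}>t)$, where $\mathcal S$ is the positive stable variable with $\mathbb Ee^{-\vartheta\mathcal S}=e^{-\vartheta^a}$.*

**THEOREM 2.** *Under the same assumptions, suppose that $K(\log K)^2\le M\le K^D$. There is a constant $C$ such that the swapped scan, from the cold start, satisfies*

$$d_K\big(C(K^{3/2}/M+\log K)\big)\to0.$$

**REMARKS.**

1. The law of $\mathcal S^{-a}$ is the Mittag-Leffler distribution. For $a=1/2$ the profile in (c) is $\mathrm{erfc}(t/2)$.

2. Once $M\to\infty$, the time scales and profiles do not involve $v_1$, $v_2$ or the prior on $\sigma_e^2$. In (c) they do not involve $J$ either.

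3. Even the perfect guess $M=0$ costs order $\sqrt K$ iterations. This is the true price of $\sigma_\theta^2$ being stuck at zero, for which [16] allows order $K^6$.

4. The updates (1), (2), (3) act on $L^2(\pi)$ as orthogonal projections $P_1,P_2,P_3$. The swapped scan $P_1P_3P_2$ is a cyclic shift of the adjoint $P_3P_2P_1$ of the standard scan. The two scans therefore have the same spectral radius on functions of mean zero. Yet for $M=K^2$ and $a>1$, one needs order $K\log K$ iterations and the other $O(\log K)$.

5. We do not treat growing $J$, improper priors, or the failure of (4).

## 4. The main lemma.

Put $\ell=\log K$ and $\varepsilon=\ell/\sqrt K$. The letters $c$ and $C$ denote positive constants depending only on the fixed quantities, and $K$ is assumed large. All error terms are uniform over admissible starts.

We first record some estimates valid for both scans. Let $\chi_k=\|Z_k\|^2$ and $\bar Z_k=\langle Z_k,1\rangle$. Let $\mathcal G$ be the event that, for all $k\le K^2$, each of

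$$|g_k-1|,\quad|g_k'-1|,\quad|\chi_k-1|,\quad|\bar Z_k|,\quad|N_k|/\sqrt K,\quad|\langle Z_k,y\rangle|/\|y\|$$

is at most $\varepsilon$. Gamma and normal tail bounds give $\mathrm{Prob}(\mathcal G)\to1$.

Let $m_k=\bar\theta_k$ for the standard scan and $m_k=\mu^{(k)}$ for the swapped scan, and let $w_k=v+m_k^2$. On $\mathcal G$, for $1\le k<K^2$,

$$r_{k+1}=(1+O(\varepsilon))\big[\lambda_k^2v_2+(1-\lambda_k)r_k+(\bar\theta_k-\mu^{(k)})^2+2b/K\big],\tag{6}$$

$$|m_k-(1-\lambda_k)(1-\kappa_k)m_{k-1}|\le\kappa_k|\mu_0|+2\varepsilon\sqrt{r_k},\tag{7}$$

$$|\sqrt{s_k}-\sqrt{w_{k-1}}|\le C\sqrt{r_k}+C\varepsilon\sqrt{w_{k-1}},\tag{8}$$

$$\sqrt{r_{k+1}}\le(\sqrt{1-\lambda_k}+C\varepsilon)\sqrt{r_k}+C|m_{k-1}|+C.\tag{9}$$

For (6), use $R_k=\|\theta^{(k)}-\bar\theta_k\|^2+(\bar\theta_k-\mu^{(k)})^2$ and

$$\theta^{(k)}-\bar\theta_k=\lambda_ky+\sqrt{(1-\lambda_k)r_k}\,(Z_k-\bar Z_k).$$

For (7), compose (2) with the average of (3). For (8), note that $w_k=v_1+\|m_k-y\|^2$, so that $|\sqrt{S_k}-\sqrt{w_k}|\le\|\theta^{(k)}-m_k\|\le\sqrt{R_k}$. Finally, (9) follows from (6) and the bound $|\bar\theta_k|+|\mu^{(k)}|\le2|m_{k-1}|+C+4\varepsilon\sqrt{r_k}$.

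We now take the standard scan. The burn-in will essentially end at the time

$$\nu=\min\{k\ge1:\lambda_k+\kappa_k\ge K^{-1/4}\}.$$

Until then we measure progress by the clock

$$u_0=0,\qquad \Delta_k=u_k-u_{k-1}=-\log[(1-\lambda_k)(1-\kappa_k)],$$

so that $m_k\approx m_0e^{-u_k}$. Define the deterministic functions

$$V(u)=v+m_0^2e^{-2u},\qquad\beta=\frac JV+\frac1{K\sigma_0^2},\qquad\gamma=\frac J{V\beta}\Big(J-1-\frac{Jv_1}V\Big),$$

$$E(u)=\exp\int_0^u\gamma,\qquad U(u)=\int_u^\infty\frac1{\beta E}.$$

By (4), $0<\gamma\le J-1$. The functions $\beta$ and $E$ are increasing, and $\gamma$, $\log\beta$ and $\log E$ are Lipschitz uniformly in $K$. For any fixed $C_0$, with constants depending on $C_0$,

$$V(u)\le C_0K\quad\Longrightarrow\quad\gamma\ge c\text{ on }[u,\infty)\quad\text{and}\quad U(u)\le CK/E(u).\tag{10}$$

The randomness will enter only through $G_k=\prod_{i=1}^{k-1}\chi_i/g_{i+1}$. The increments of $\log G_k$ are i.i.d., with mean $-2a/K+O(K^{-2})$, variance $4/K+O(K^{-2})$ and fourth moment $O(K^{-2})$. Let $n_K=\lfloor K\ell^2\rfloor$, and apply Skorokhod's embedding to the centered walk divided by 2. By Doob's inequality, the embedding times differ from $k/K$ by $O_P(\varepsilon)$, uniformly for $k\le n_K$. By the modulus of continuity of Brownian motion, we can therefore construct the chain together with $W$ so that

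$$\max_{k\le n_K}\ \sup_{|Kt-k|\le2}|\log G_k-\log G(t)|\to0\ \text{ in probability},\qquad G(t)=e^{2W_t-2at}.\tag{11}$$

Finally, set

$$p_k=R_0+\frac{2b}K\sum_{j=1}^k\frac1{G_jE(u_{j-1})}.$$

**LEMMA 3.** *For the standard scan, with probability tending to 1, the following hold uniformly for $1\le k\le n_K$ with $k<\nu$:*

$$r_k=(1+o(1))\,E(u_{k-1})G_kp_k,\qquad\Delta_k=(1+o(1))\,\beta(u_{k-1})\,r_k,\tag{12}$$

$$U(u_{k-1})-U(u_k)=(1+o(1))\,G_kp_k.\tag{13}$$

*Moreover, on the same event, if $1<\nu\le n_K$ then $\Delta_{\nu-1}\ge cK^{-1/4}$.*

PROOF. Let $\tau_0=\min(\nu,n_K+1)$. Let $\tau$ be the first $k\ge1$ at which one of the conditions

$$k<\tau_0,\qquad u_k\le\ell^3,\qquad r_k\le\lambda_kV(u_k)$$

fails. Whether $k<\tau$ is known before $N_k$ and $Z_k$ are drawn, and $\sum_{k<\tau}\lambda_k\le\ell^3$. We work on $\mathcal G$, apart from two martingale bounds, which are unconditional.

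We begin with the location. Let $e_k=(m_k-m_0e^{-u_k})/\sqrt{V(u_k)}$. By (2) and (3),

$$e_k=c_ke_{k-1}+\frac{(1-\lambda_k)\kappa_k\mu_0}{\sqrt{V(u_k)}}+\eta_k,\qquad c_k=e^{-\Delta_k}\sqrt{\frac{V(u_{k-1})}{V(u_k)}}\le1.$$

For $k<\tau$, the variable $\eta_k$ is conditionally centered, with variance at most $2r_k/(KV(u_k))\le2\lambda_k/K$. By Doob's inequality, its partial sums before $\tau$ are all at most $K^{-1/4}$ in absolute value, with probability tending to 1. The weights $\prod_{i=j+1}^kc_i$ lie in $[0,1]$ and increase with $j$. Summation by parts therefore bounds the contribution of the $\eta_j$ to $e_k$ by $2K^{-1/4}$.

Also $\kappa_k\le C\lambda_kV(u_k)/K$, whence $\kappa_k\le C\Delta_k\sqrt{V(u_k)/K}$. So the middle terms contribute $O(\ell^3/\sqrt K)$. Thus $e_k=O(K^{-1/4})$, and $w_k=(1+O(K^{-1/4}))V(u_k)$ for $k<\tau$.

Suppose now that $k\le\tau$ and $k<\tau_0$. Then $r_k\le K^{-1/4}s_k$, so (8) gives $Jr_k+s_k=(1+O(K^{-1/8}))V(u_{k-1})$. Consequently

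$$\lambda_k=(1+O(K^{-1/8}))\frac{Jr_k}{V(u_{k-1})},\qquad\Delta_k=(1+O(K^{-1/8}))\,\beta(u_{k-1})\,r_k.\tag{14}$$

Since $J\ge2$, the condition $r_k\le\lambda_kV(u_k)$ cannot fail before $\tau_0$. By (2), we also have

$$\omega_k:=\frac{J\big(v_2+(\mu^{(k)})^2\big)}{Jr_k+s_k}=J-\frac{Jv_1}{V(u_{k-1})}+O(K^{-1/8}).$$

We turn to the variance. Expanding the square in (3) gives

$$R_k/r_k=\lambda_k\omega_k+(1-\lambda_k)\chi_k+\xi_k,\qquad\xi_k=2\lambda_k\sqrt{(1-\lambda_k)/r_k}\,\langle y-\mu^{(k)},Z_k\rangle.$$

The variable $\xi_k$ is conditionally centered, with variance at most $4\lambda_k\omega_k/K$. Apply Doob's inequality to the variables $\xi_k1\{k<\tau,\ \omega_k\le2J\}$. With probability tending to 1, the partial sums of the $\xi_k$ before $\tau$ are $O(K^{-1/4})$.

On $\mathcal G$ we also have $|\xi_k|\le C\varepsilon\sqrt{\lambda_k}$. So for $k<\tau$ the factor $F_k=R_k/(r_k\chi_k)$ satisfies

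$$\begin{aligned}\log F_k&=\lambda_k(\omega_k-1)+\xi_k+O(K^{-1/4}\lambda_k+K^{-1/8}\varepsilon^2)\\&=\int_{u_{k-1}}^{u_k}\gamma+\xi_k+O\big(K^{-1/8}(\Delta_k+\varepsilon^2)\big),\end{aligned}$$

using (14). The errors add up to $O(K^{-1/8}\ell^4)$. Hence $F_1\cdots F_k=(1+o(1))E(u_k)$ for $k<\tau$.

By (1), $r_k=(r_{k-1}\chi_{k-1}F_{k-1}+2b/K)/g_k$. Solving this affine recursion gives the first formula in (12), for all $k\le\min(\tau,n_K)$.

It remains to see that the condition $u_k\le\ell^3$ does not fail before $\tau_0$. By (11), we may assume that $G_k\ge e^{-C\ell^2}$ for $k\le n_K$. If $k\le\tau$ and $k<\tau_0$, then $r_k\le K\sigma_0^2$ and $p_k\ge2b/K$, so $E(u_{k-1})\le e^{C\ell^2}$. But $\gamma\ge c$ on $[D\ell,\infty)$, by (10). Hence $u_k\le C\ell^2$.

Thus $\tau=\tau_0$, which proves (12). Then (13) follows, since $\log(\beta E)$ is Lipschitz and $\Delta_k=o(1)$.

Finally, let $1<\nu\le n_K$. We have $r_\nu\le Cr_{\nu-1}$, since $F_{\nu-1}$ is bounded and $r_{\nu-1}\ge b/K$. Also $s_\nu\ge c(v_1+m_{\nu-1}^2)\ge cV(u_{\nu-2})$. Therefore

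$$K^{-1/4}\le\lambda_\nu+\kappa_\nu\le C\beta(u_{\nu-2})r_{\nu-1}\le C\Delta_{\nu-1}.\qquad\square$$

## 5. The proof of Theorem 1.

We first reduce the theorem to a statement about $\nu$, and then find $\nu$ from Lemma 3 in each regime. The reduction is the following lemma, whose proof is postponed to the end of the section.

**LEMMA 4.** *For the standard scan, uniformly over admissible starts and $1\le k\le K^{3/2}$,*

$$\mathrm{Prob}(\nu>k)-o(1)\le\|\mathcal L(x^{(k)})-\pi\|_{\rm var}\le\mathrm{Prob}(\nu>k-K^{2/5})+o(1).$$

All time scales in Theorem 1 are at least $c\sqrt K$, so the shift by $K^{2/5}$ is harmless. Note also that the cold start has $R_0=0$, so that $\nu>1$ on $\mathcal G$. Below we work on the event of Lemma 3, and use (11) freely.

The next lemma says that, once the location is within $O(\sqrt K)$ of the data, only $O(K)$ iterations remain.

**LEMMA 5.** *For fixed $C_0$, uniformly over admissible starts and $0\le k\le n_K/2$,*

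$$\lim_{t\to\infty}\limsup_{K\to\infty}\mathrm{Prob}\big(\nu>k+tK,\ V(u_k)\le C_0K\big)=0.$$

PROOF. Let $V(u_k)\le C_0K$ and $n=\lceil t_0K\rceil$. Consider a block of iterations $(k',k'+2n]$, with $k'\ge k$, on which all ratios $G_i/G_j$ are at least $e^{-3}$. Suppose that the block ends before $\nu$.

For $i$ in the second half of the block, the terms of $p_i$ from the first half give $G_ip_i\ge cn/(KE(u_{k'+n}))$. By (13), $U$ then falls during the second half by at least $ct_0^2K/E(u_{k'+n})$. For a large constant $t_0$, this exceeds the bound (10) on $U(u_{k'+n})$, a contradiction.

So $\nu$ occurs no later than the end of the first such block. A block has the required property if $\log G(\cdot)$ stays within 1 of its initial value on the corresponding time interval. For disjoint blocks these events are independent, with probability bounded below. $\square$

PROOF OF THEOREM 1(a). Let $|m_0|\le M=o(\sqrt K)$, and define

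$$P(u)=\Big(\frac{4b}K\int_0^u\frac1{\beta E^2}\Big)^{1/2},\qquad T=\int_0^\infty\frac1{\beta EP}.$$

Uniformly in $u$, we have $\beta\sim J/V$ and $\gamma\sim J-1-Jv_1/V$. Moreover $e^{cu}\le E(u)\le e^{Ju}$ and $e^{-2u}\le V(u)/V(0)\le1$. Hence $P(u)\asymp\sqrt{V(0)\min(u,1)/K}$, and

$$\frac1{\beta EP}\le C\sqrt{KV(0)}\,e^{-cu}(1+u^{-1/2}),\qquad T\asymp\sqrt{KV(0)}.\tag{15}$$

It follows that $T\sim I(|m_0|)\sqrt{K/b}$. Since $T=o(K)$, (11) gives $G_k=1+o(1)$ for $k\le2T$.

We use an energy identity. Let $\delta_j=p_j-p_{j-1}$, so that $\delta_j\le3b/K$ for $j\le 2T$, and

$$p_k^2=R_0^2+\sum_{j\le k}(2p_j\delta_j-\delta_j^2).$$

For $k<\nu$ and $k\le2T$, (12) gives $2p_j\delta_j=(1+o(1))(P(u_j)^2-P(u_{j-1})^2)$ for all $j\le k$. Also $\sum_{j\le k}\delta_j^2\le3bp_k/K$. This is $o(p_k^2)$ when $k\ge\ell$, because $u_j=o(1)$ for $j\le\ell$, and so $p_k\ge b\ell/K$. Therefore

$$p_k\ge(1-o(1))P(u_k)\ \text{ if }k\ge\ell,\qquad p_k\le(1+o(1))P(u_k)\ \text{ if }R_0=0.\tag{16}$$

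Now (13) can be written as

$$1=(1+o(1))\,\frac1{p_k}\int_{u_{k-1}}^{u_k}\frac1{\beta E}.\tag{17}$$

Sum (17) over $\ell\le k\le\min(\nu-1,2T)$. Since $P$ is increasing, the first bound in (16) gives $\nu\le(1+o(1))T$.

For the cold start, the second bound in (16) and (12) give $\Delta_k\le Ce^{(J+2)u_{k-1}}/\sqrt K$. The last assertion of Lemma 3 then forces $u_{\nu-1}\to\infty$. For fixed $\eta>0$, the function $\log P$ is uniformly Lipschitz on $[\eta,\infty)$. So summing (17) gives

$$\nu\ge(1-o(1))\int_\eta^{1/\eta}\frac1{\beta EP}.$$

By (15), letting $\eta\to0$ shows that $\nu/T\to1$ in probability.

The value of $I(0)$ is an elementary integral. As $M\to\infty$, we have $V_M/M^2\to e^{-2u}$ and $E_M\to e^{(J-1)u}$. By dominated convergence,

$$\frac{I(M)}M\to\frac1{\sqrt2}\int_0^\infty e^{-(J+1)u}(1-e^{-2Ju})^{-1/2}du,$$

which is the stated constant. Since $I$ is locally bounded, $\sup_{m\le M}I(m)\sim I(M)$ as $M\to\infty$. The upper bound on $\nu$ held for every admissible start, so the claim about $\bar d_K$ follows. $\square$

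PROOF OF THEOREM 1(b). The claim about $\bar d_K$, and the tightness of $\nu/K$, follow from Lemma 5 with $k=0$.

Take the cold start. Locally uniformly in $u$,

$$K\beta\to B(u)=\frac{Je^{2u}}x+\frac1{\sigma_0^2},\qquad E\to\bar E(u)=\exp\int_0^u\frac{J(J-1)e^{2u'}}{xB(u')}\,du'.$$

By (11) and (12), as long as $u_k$ is bounded, $(u_k,p_k)$ is an Euler scheme, with step $1/K$ and vanishing relative errors, for

$$\dot u=B(u)\bar E(u)\,G(t)\,p,\qquad\dot p=\frac{2b}{G(t)\bar E(u)},\qquad u(0)=p(0)=0.$$

By Itô's formula, $X=xe^{-2u}$ and $\rho=\bar E(u)Gp$ solve (5). So $\zeta=\zeta_x$ is the time at which $u$ blows up.

We may argue along subsequences on which the errors vanish almost surely. If $t<\zeta$, Gronwall's inequality shows that the scheme follows the solution up to iteration $\min(tK,\nu-1)$, with steps $\Delta_k=O(1/K)$. The last assertion of Lemma 3 then gives $\nu>tK$. Thus $\liminf\nu/K\ge\zeta$, and tightness shows that $\zeta<\infty$ almost surely.

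Now let $\zeta/2<t<\zeta$. By (10), at iteration $\lfloor tK\rfloor$ we have $U\le CKe^{-cu(t)}$. By (13), each later iteration before $\min(\nu,(\zeta+1)K)$ reduces $U$ by at least

$$\tfrac12\,p(\zeta/2)\min_{[0,\zeta+1]}G.$$

Letting $t\uparrow\zeta$ gives $\limsup\nu/K\le\zeta$. So $\nu/K\to\zeta$ in probability.

It remains to show that $0<\mathrm{Prob}(\zeta>t)<1$. The function $\bar U(u)=\int_u^\infty1/(B\bar E)$ decreases along the solution at rate $Gp$, and reaches 0 at time $\zeta$. Since $\bar E\ge1$, this rate is at most $2b\int_0^tG(t)/G(t')\,dt'$. With positive probability, $G$ decays so fast that the integral of this bound over $[0,t]$ is less than $\bar U(0)$. Then $\zeta>t$.

Also with positive probability, $\frac12\le G\le2$ on $[0,t/2]$ and $G\ge C_0$ on $[3t/4,t]$. If $\zeta>t$ on this event, then $u\le1$ on an initial interval whose length does not depend on $C_0$. So $p(t/2)$ is bounded below independently of $C_0$. For large $C_0$, $\bar U$ would then fall by more than $\bar U(0)$, which is impossible. $\square$

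For part (c), put

$$Q(t)=2b\int_0^t\frac{G(t)}{G(t')}\,dt',\qquad A(t)=\int_0^tQ.$$

The following facts are proved in the Appendix.

**LEMMA 6.** *We have $\mathrm{Prob}(\max_{t\le\ell^2}Q(t)>\sqrt K)\to0$. If $L\to\infty$ and $t_K\sim tT_K/K$ with $t>0$, then $A(t_K)/(\sigma_0^2L)$ converges in law to $t$ when $a\ge1$, and to $t^{1/a}\mathcal S$ when $a<1$.*

PROOF OF THEOREM 1(c). Fix $t>0$ and $\eta\in(0,1)$, and let $C_0$ be large in terms of $\eta$. Let $|m_0|\le M$.

Wherever $V(u)\ge C_0K$, we have $K\sigma_0^2\beta(u)=1+O(1/C_0)$ and $\log E(u)\le C\int_0^uK/V=O(1/C_0)$. So if $j<\nu$, $j\le n_K$ and $V(u_{j-1})\ge C_0K$, then (12) gives

$$\sigma_0^2u_j=\big(1+O(1/C_0)+o(1)\big)\Big(\frac{R_0}K\sum_{i\le j}G_i+\frac{2b}{K^2}\sum_{i'\le i\le j}\frac{G_i}{G_{i'}}\Big).\tag{18}$$

By (11), the second term in the last bracket lies between $A(j/K)$ and $A((j+1)/K)$, up to factors $1+o(1)$. Let $k=\lfloor tT_K\rfloor$, and note that $k=O(K\ell)$.

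Suppose that $A(k/K)>(1+\eta)\sigma_0^2L$ and $\nu>k$. If $V(u_k)>C_0K$, then (18) gives $u_k>L$, whence $V(u_k)\le v+K$, a contradiction. So $V(u_k)\le C_0K$. As $T_K/K\to\infty$, Lemma 5 gives, uniformly over the starts,

$$\mathrm{Prob}(\nu>k+\eta T_K)\le\mathrm{Prob}\big(A(k/K)\le(1+\eta)\sigma_0^2L\big)+o(1).$$

Now take the cold start, and suppose that $A((k+1)/K)<(1-\eta)\sigma_0^2L$. By (18) and induction, $u_j\le(1-\eta/2)L$, and so $V(u_j)\ge C_0K$, for all $j\le\min(k,\nu-1)$. For these $j$, (12) and Lemma 6 give $\Delta_j\le CQ(j/K)/K\le CK^{-1/2}$, with probability tending to 1. The last assertion of Lemma 3 then gives $\nu>k$. Hence

$$\mathrm{Prob}(\nu>k)\ge\mathrm{Prob}\big(A((k+1)/K)<(1-\eta)\sigma_0^2L\big)-o(1).$$

Apply Lemmas 4 and 6, and let $\eta\to0$. For $a<1$ we use that $\mathcal S$ has a continuous law. $\square$

It remains to prove Lemma 4. We need two lemmas that hold for both scans. Let $s_*=Jv_1/(J-1)$, and put

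$$\Xi_k=(\log r_k,\log s_k,m_{k-1}),\qquad\Xi_*=(\log r_*,\log s_*,0).$$

**LEMMA 7.** *For either scan, the stationary law of $\Xi_k$ concentrates at $\Xi_*$. There is a closed ball $\mathcal B$ centered at $\Xi_*$ such that, on $\mathcal G$, the sequence $\Xi_k$ does not leave $\mathcal B$ before time $K^2$ once it has entered. There is a constant $C$ such that, for $1\le k\le K^2/2$,*

$$\|\mathcal L(x^{(k+\lceil C\ell\rceil)})-\pi\|_{\rm var}\le\mathrm{Prob}(\Xi_k\notin\mathcal B)+o(1).$$

PROOF. The posterior density of $(r,s,\mu)$ is proportional to the prior density times $e^{-KH/2}$, where

$$H(r,s,\mu)=(J-1)\log s+\frac{Jv_1}s+\log(Jr+s)+\frac{J(v_2+\mu^2)}{Jr+s}.$$

In the variables $s$, $Jr+s$ and $\mu$, one sees that $H$ has a well-separated minimum at $(r_*,s_*,0)$. The prior is proper and has a positive density, so the posterior concentrates there. By (3), $\bar\theta$ also concentrates at 0. This proves the first claim.

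Next, $\Xi_{k+1}$ is a smooth function of $\Xi_k$ and of

$$\big(g_{k+1},\ g'_{k+1},\ \chi_k,\ \bar Z_k,\ \langle Z_k,y\rangle,\ N_k/\sqrt K,\ 1/K\big).$$

On $\mathcal G$ this vector is within $O(\varepsilon)$ of $(1,1,1,0,0,0,0)$. So on compact sets the update is $C^1$-close to the map

$$\begin{aligned}r'&=\lambda^2(v_2+\iota m^2)+(1-\lambda)r,\\ s'&=v_1+(1-\lambda)^2(v_2+m^2)+(1-\lambda)r,\\ m'&=(1-\lambda)m.\end{aligned}\tag{19}$$

Here $\lambda=Jr/(Jr+s)$, and $\iota$ is 1 for the standard scan and 0 for the swapped scan.

This map fixes $\Xi_*$, where $\lambda=r_*/v_2\in(0,1)$. In the coordinates $\Xi$, its Jacobian there is block diagonal, with blocks

$$\begin{pmatrix}1&0\\0&1/J\end{pmatrix}(I_2-ee^{\mathsf T}),\quad e=\binom{\lambda}{1-\lambda},\qquad\text{and}\qquad1-\lambda.$$

The matrix $I_2-ee^{\mathsf T}$ fixes the vectors orthogonal to $e$ and shortens all others. Nonzero vectors orthogonal to $e$ have a nonzero second coordinate. So the Jacobian has norm less than 1. Hence, on $\mathcal G$, the updates are uniform contractions of a small ball $\mathcal B$ into itself.

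Run a stationary copy of the chain with the same noise. If both copies are in $\mathcal B$ at time $k$, then on $\mathcal G$ their values of $(R,S,m)$ differ by $O(K^{-2})$ after $O(\ell)$ more iterations. The values of $R$ and $S$ are bounded away from 0.

The law of the next state depends only on $(R,S,m)$. By (1)–(3), the Kullback–Leibler divergence between the two laws is $O(K\cdot K^{-4})$. Pinsker's inequality completes the proof. $\square$

**LEMMA 8.** *Let $q_k=r_k/w_{k-1}$, and fix $D'$. For either scan, the following holds on $\mathcal G$. If $k\le K^2/2$, $r_k+w_{k-1}\le K^{D'}$ and $q_k\ge K^{-1/3}$, then $\Xi$ is in $\mathcal B$ after at most $C(1/q_k+\ell)$ further iterations, where $C$ depends on $D'$.*

PROOF. For a single iteration $j$, write $r,s,\lambda,\kappa,q$ for the values at $j$, and $m,w$ for those at $j-1$.

Suppose first that $K^{-1/3}\le q\le\delta$, where $\delta$ is a small constant. By (8), $Jr+s=(1+O(\sqrt\delta))w$, so $q\le\lambda\le 2Jq\le\frac12$. By (6),

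$$r_{j+1}/r\ge(1-C\varepsilon)\Big[1+\lambda\Big(\frac{Jv_2}{Jr+s}-1\Big)\Big].$$

By (7), $|m_j|\le(1-\lambda)|m|+C\varepsilon\sqrt w$. Indeed, if $|m|\ge2|\mu_0|$, the term $\kappa|\mu_0|$ is absorbed by the factor $1-\kappa$, and otherwise $\kappa=O(1/K)$. Thus $w_j/w\le1-2\lambda m^2/w+\lambda^2+C\varepsilon$. Combining these bounds,

$$\log\frac{q_{j+1}}q\ge\lambda\Big[\frac{(J-1)v_2-v_1+m^2}{v+m^2}-C\sqrt\delta\Big]-C\varepsilon\ge cq,$$

by (4), if $\delta$ is small enough.

So $1/q$ falls by a constant at each iteration, and $q$ exceeds $\delta$ within $C/q_k$ iterations. Meanwhile $w$ grows by at most a factor $1+C\varepsilon$ per iteration. With (9), this shows that $r$ and $w$ are still polynomially bounded at that time.

Suppose next that $q\ge\delta$. The value of $\mu$ used in (3) is then $O(\sqrt r)$, so $\bar\theta_j^2\le C(1-\lambda)r$. By (6), each of $\bar\theta_j^2$, $(m_j-\bar\theta_j)^2$ and $v$ is at most $Cr_{j+1}$; for $v$ we use $r\ge\delta v$. Hence $q_{j+1}\ge\delta'$ for a constant $\delta'\in(0,\delta]$. Since $q$ increases while it lies in $[\delta',\delta]$, it never again falls below $\delta'$. By (8), $\lambda$ is then bounded below.

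From now on, (7) and (9) show that $\sqrt{r_j}+C_1|m_{j-1}|$, for a suitable constant $C_1$, contracts geometrically up to an additive constant. After $O(\ell)$ iterations, therefore, $m$ is bounded and $(r,s)$ stays in a fixed compact subset of $(0,\infty)^2$. Then $\kappa=O(1/K)$, and after $O(\ell)$ more iterations (7) gives $m=O(\varepsilon)$. Thereafter

$$(r_{j+1},s_{j+1})=\Psi(r_j,s_j)+O(\varepsilon),$$

where $\Psi$ is (19) with $m=0$.

Now $\Psi$ is the EM iteration for the model with $\mu=0$, and its maximization step has a unique solution. So $\Psi$ strictly decreases $H(\cdot,\cdot,0)$ except at its fixed points [5]. At a fixed point, the first equation of (19) gives $Jr+s=Jv_2$, and the second then gives $s=v_1+s/J$. So $(r_*,s_*)$ is the only one. By compactness, $H(r_j,s_j,0)$ falls by a fixed amount at each iteration until $\Xi$ enters $\mathcal B$. This takes a bounded number of iterations. $\square$

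PROOF OF LEMMA 4. If $\nu>k$, then $\lambda_k<K^{-1/4}$. By Lemma 7, this event has $\pi$-probability $o(1)$. This gives the lower bound.

For the upper bound, work on $\mathcal G$ with $\nu\le K^{3/2}$. Before $\nu$ we have $r_j\le K\sigma_0^2$. So by (7) and (9), $r_\nu$ and $w_{\nu-1}$ are polynomially bounded.

We claim that $q_j\ge K^{-1/3}$ for some $j\in[\nu,\nu+K^{1/4}\ell^2]$. Suppose not. By (8), $\lambda_j=O(K^{-1/3})$ on this interval, so $\kappa_\nu\ge K^{-1/4}/2$. By (6), $r_j\ge r_\nu/2$ throughout, and so $\kappa_j\ge K^{-1/4}/4$. In particular, $|m_{j-1}|\ge\sqrt{r_j}\ge cK^{3/8}$. Now (7) gives $|m_j|\le(1-\kappa_j/2)|m_{j-1}|$, so $|m_j|<1$ before the end of the interval. This is a contradiction.

The same decrease of $|m_j|$, with (9), shows that the polynomial bounds still hold at the first such $j$. By Lemma 8, $\Xi$ is in $\mathcal B$ by time $\nu+CK^{1/3}$. Lemma 7 completes the proof. $\square$

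## 6. The proof of Theorem 2.

In the swapped scan, the prior pulls $\mu$ away from $\bar\theta$ just before $\sigma_\theta^2$ is drawn. This makes $\sigma_\theta^2$ explode. By Lemmas 7 and 8, it suffices to show that on $\mathcal G$ we reach $q\ge c$, with $r$ and $w$ polynomially bounded, within $O(K^{3/2}/M+\ell)$ iterations.

Call iteration $k$ *early* if $\kappa_j\le1/20$ and $|m_{j-1}|\ge M/2$ for all $j\le k$. The first iteration is early. For early $k$ we have $r_k\le K\sigma_0^2/19$, and so $\lambda_k=O(1/K)$ by (8). By (2) and (3),

$$\bar\theta_k=(1-\lambda_k)m_{k-1}+O(\varepsilon\sqrt{r_k}),\qquad\bar\theta_k-\mu^{(k)}=\kappa_k(\bar\theta_k-\mu_0)+O(\varepsilon\sqrt{r_k}).\tag{20}$$

Therefore (6) gives

$$r_{k+1}\ge(1-C\varepsilon)r_k+c\,\big(r_k^2M^2/K^2+1/K\big).$$

Put $z_k=r_kM/\sqrt K$ and $h=M/K^{3/2}$. Since $h\ge\ell\varepsilon$, we obtain, for a constant $c_1>0$,

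$$z_{k+1}\ge z_k+c_1h\,(z_k^2+1).$$

Thus $c_1hz_k\ge1$ after $O(1+1/h)$ early iterations, and from then on $r_k$ at least doubles each time. So the number of early iterations is $O(1/h+\ell)$, which is $O(\sqrt K)$.

The doubling holds in particular whenever $r_k\ge1$. Hence the sum of $\kappa_k$ over the early iterations is at most $2/19+o(1)$. The sum of $\lambda_k$ is $o(1)$, and the errors in (7) add up to $O(\ell\sqrt K)=o(M)$. Consequently, the first iteration $k$ that is not early has $M/2\le|m_{k-1}|\le2M$, and so $\kappa_k>1/20$. By (9), $r_k=O(M^2)$.

If $\lambda_k>1/2$, then $q_k\ge c$ by (8). Otherwise (20) gives $|\bar\theta_k-\mu^{(k)}|\ge cM$, so that $r_{k+1}\ge cM^2$ by (6). Since $w_k\le CM^2$ by (7), we get $q_{k+1}\ge c$. In both cases (7) and (9) supply the polynomial bounds. $\square$

## APPENDIX

**An exponential functional of Brownian motion.** We prove Lemma 6. Stable limits for additive functionals of diffusions are known in much greater generality [3]. We give a direct argument for this case, which also yields the constants.

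Extend $W$ to negative times, and set

$$\tilde Q(t)=2b\int_{-\infty}^t\frac{G(t)}{G(t')}\,dt'=Q(t)+\tilde Q(0)G(t)\qquad(t\ge0).$$

This process is stationary and ergodic, being a function of the Brownian increments. Dufresne's identity [6] states that $\int_0^\infty G$ has the law of $1/(2\Gamma_a)$. So $\tilde Q(t)$ has the prior law $\mathrm{IG}(a,b)$. Also $\int_0^t\tilde Q-A(t)$ stays bounded, so we may replace $A(t)$ by $\int_0^t\tilde Q$.

We have

$$\max_{[0,1]}\tilde Q\le(\tilde Q(0)+2b)\max_{0\le t'\le t\le1}G(t)/G(t'),$$

and the right side has a finite moment of order $a/2$. Markov's inequality and a union bound over unit intervals give the first claim of the lemma. For $a>1$, the second claim is the ergodic theorem, since $\mathbb E\tilde Q=b/(a-1)$.

Let $a\le1$, and put $f(z)=\mathbb E\exp(-z/(2\Gamma_a))$. Integration by parts shows that $2zf''-2(a-1)f'=f$. Also

$$d\tilde Q=(2b-2(a-1)\tilde Q)\,dt+2\tilde Q\,dW.$$

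For $h>0$, set $\phi_h(q)=-2bh\,f'(hq)/f(hq)$. By Itô's formula,

$$f(h\tilde Q(t))\exp\Big(-h\int_0^t\tilde Q+\int_0^t\phi_h(\tilde Q)\Big)\tag{21}$$

is a local martingale.

As $z\to0$, the integral defining $f$ gives

$$-f'(z)\sim\frac{\Gamma(1-a)}{2\Gamma(a)}\Big(\frac z2\Big)^{a-1}\quad(a<1),\qquad-f'(z)\sim\tfrac12\log\frac1z\quad(a=1).$$

Accordingly, put

$$n(h)=\frac{2\Gamma(1-a)}{\Gamma(a)^2}\Big(\frac{bh}2\Big)^a\quad(a<1),\qquad n(h)=bh\log\frac1h\quad(a=1).$$

Then $\phi_h(q)/n(h)\to\Gamma(a)(q/b)^{a-1}$ as $h\to0$, and this limit has mean 1 under $\mathrm{IG}(a,b)$. Since $f$ is log-convex, $-f'/f$ is decreasing. So $\phi_h(q)/n(h)\le C(1+1/q)$ for small $h$, and the convergence also holds in $L^1$.

Fix $\vartheta>0$ and take $h=\vartheta/(\sigma_0^2L)$. The definition of $T_K$ gives $t_Kn(h)\to t\vartheta^a$. By stationarity and the ergodic theorem,

$$\int_0^{t_K}\phi_h(\tilde Q)\to t\vartheta^a\quad\text{in probability}.$$

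Stop (21) when $\int\phi_h(\tilde Q)$ reaches $t\vartheta^a+1$. The stopped process is a bounded martingale, and the probability of stopping before $t_K$ tends to 0. Both $f(h\tilde Q(0))$ and $f(h\tilde Q(t_K))$ tend to 1 in probability. Taking expectations gives

$$\mathbb E\exp\Big(-\frac{\vartheta}{\sigma_0^2L}\int_0^{t_K}\tilde Q\Big)\to e^{-t\vartheta^a}.$$

The limit is the Laplace transform of $t^{1/a}\mathcal S$ if $a<1$, and of the constant $t$ if $a=1$. $\square$
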